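# Sharp limits on stationary multistep acceleration of the red-black Gauss-Seidel method for symmetric generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization of the Gauss-Seidel (GGS) method of Luo et al. [9] solves $Ax-B|x|=b$ without parameters when $A$ has positive diagonal and $\langle A\rangle-|B|$ is an $M$-matrix. For problems in which this $M$-matrix is symmetric and red-black ordered, we determine how much can be gained by combining the last $m$ sweeps with fixed scalar coefficients. As the convergence factor of GGS tends to one, the best worst-case speed-up tends to exactly $(3+2\sqrt2)^{m-1}$. This value cannot be exceeded even if $A$ and $B$ are symmetric, the coefficients are tuned to the problem, and only local convergence is required. It is approached by globally convergent iterations. We also find the exact complexity exponent when $m$ is proportional to the logarithm of the condition number.

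**Keywords:** Generalized absolute value equations; Gauss-Seidel method; Multistep iteration; Lower bound.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider the generalized absolute value equations (GAVEs)
$$Ax-B|x|=b, \tag{1.1}$$
where $|x|$ is taken componentwise. These equations go back to Rohn [15]. They include the linear complementarity problem (LCP) and, for $B=I$, the standard absolute value equations.

Many iterations for such problems contain parameters. Examples are the modified Newton-type method [18] and the accelerated modulus-based Gauss-Seidel (AMGS) method [22]. Extending the work of Edalatpour et al. [4], Luo et al. [9] proposed the parameter-free GGS method. Split $A=D_A-L_A-U_A$ and $B=D_B-L_B-U_B$ into diagonal, strictly lower and strictly upper parts. One GGS sweep maps $x$ to the solution $\hat x$ of
$$(D_A-L_A)\hat x-(D_B-L_B)|\hat x|=U_Ax-U_B|x|+b. \tag{1.2}$$
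Put
$$D=D_A-|D_B|,\qquad C=|L_A|+|U_A|+|L_B|+|U_B|.$$
By [9, Theorem 3.2], the method converges to the unique solution $x_*$ if $D$ has positive diagonal and $\langle A\rangle-|B|=D-C$ is an $M$-matrix, that is, $\rho(D^{-1}C)<1$.

In the two LCP experiments of [9], which use symmetric five-point matrices, the optimally tuned AMGS method saves only two to four iterations over GGS. This raises the question of how much parameters can save in general. We study it in the classical setting for accelerating Gauss-Seidel sweeps. For $0<\mu<1$, let $\mathcal S(\mu)$ be the class of GAVEs, of any dimension, such that $D$ has positive diagonal and
$$C=C^\top=\begin{pmatrix}0&C_{12}\\ C_{12}^\top&0\end{pmatrix},\qquad \rho(D^{-1}C)\le\mu .$$
The two blocks of unknowns are called red and black. Symmetric five-point matrices can be put in this form. We write
$$\ell=\mu^2,\qquad \kappa=\frac{1+\ell}{1-\ell},\qquad q=3+2\sqrt2 .$$
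The worst-case convergence factor of GGS on $\mathcal S(\mu)$ is $\ell$, so $\kappa$ plays the role of a condition number.

Parameters are introduced as in Algorithm 1. It uses the map $\psi(x)=D_Ax-D_B|x|$, which is inverted coordinatewise by [9, Lemma 3.1]. If $D_B=0$, then $\psi$ cancels and (1.3) is ordinary extrapolation.

> **Algorithm 1** (The $m$-step GGS method). Fix real numbers $\alpha_j,\beta_j$ with $\sum_{j=1}^m(\alpha_j+\beta_j)=1$, and choose $x^{(1-m)},\dots,x^{(0)}$. Let $\hat x^{(k)}$ denote the result of the sweep (1.2) applied to $x^{(k)}$. For $k=1,2,\dots$, obtain $x^{(k)}$ from
> $$\psi(x^{(k)})=\sum_{j=1}^m\big[\alpha_j\psi(x^{(k-j)})+\beta_j\psi(\hat x^{(k-j)})\big]. \tag{1.3}$$

Each step needs one new sweep. Heavy-ball and Nesterov extrapolation with constant coefficients have $m=2$. Let $r_m(\mu)$ be the infimum of the factors with which Algorithm 1, for some choice of coefficients, converges globally on every problem in $\mathcal S(\mu)$. Our main result is that, for every $m\ge1$,
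$$\lim_{\mu\to1}\frac{1-r_m(\mu)}{1-\mu^2}=(3+2\sqrt2)^{m-1}. \tag{1.4}$$
Thus each additional step of memory is worth a factor of about $5.83$. The lower bound behind (1.4) holds for all $\mu$ and $m$. It shows that reducing the number of sweeps by a fixed power of $\kappa$ requires $m$ to be at least of order $\ln\kappa$. When $m/\ln\kappa$ tends to a positive constant, we determine this power exactly.

The linear symmetric case behaves very differently. For $B=0$ and $A=A^\top$, two steps already gain a factor of order $\sqrt\kappa$ [6], and further memory does not help when the spectrum fills an interval [16]. Stationary multistep methods for complex spectra were analyzed in [7, 13], and near-optimal coefficients were computed numerically in [10]. The optimal linear factor with unlimited memory is described in [5]. That theory was applied to smooth games in [1], with local guarantees. Recently, an adaptive extrapolation of projected Gauss-Seidel sweeps for LCPs was proposed in [17]. We are not aware of an earlier exact law such as (1.4), even for linear iterations whose spectral set has a corner.

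Our proofs borrow several tools. The lower bound combines the standard description of a multistep method by a rational function [7, 13] with Bode's gain-phase relation [3] and an integral estimate of Newman [12]. The matching iterations use geometrically spaced lead filters, a familiar device in control [14]. Their global analysis follows the multiplier method of [11, 19, 21], with exponential weights as in [2, 8]. The new ingredients are a sharp inequality for rational functions (Lemma 3.1) and a multiplier inequality for the GGS sweep (Lemma 3.2).

Section 2 collects notation and auxiliary lemmas. Section 3 contains the lower bound, the matching iterations and the exact asymptotics. Two complementary examples are given in Section 4, and Section 5 concludes.

## 2 Preliminaries

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, $\rho(\cdot)$ is the spectral radius, and $\mathrm i$ is the imaginary unit.
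- For real $\xi$, we set $\xi^\pm=\max\{\pm\xi,0\}$.
- The coefficients of Algorithm 1 are encoded by
$$P(z)=1-\sum_{j=1}^m\alpha_jz^j,\qquad Q(z)=\sum_{j=1}^m\beta_jz^j .$$
These are arbitrary real polynomials of degree at most $m$ with $P(0)=1$, $Q(0)=0$ and $P(1)=Q(1)$.
- To a number $r\in(0,1)$ we associate
$$t=\frac{1-r}{1+r},\qquad s=\frac{1-rz}{1+rz}. \tag{2.1}$$
The disc $|z|<1/r$ corresponds to $\operatorname{Re}s>0$. The points $z=0,\,1,\,r^{-2}$ correspond to $s=1,\,t,\,-t$.

Algorithm 1 *converges globally with factor $r$* on a given problem if there is a constant $K$ such that
$$\|x^{(k)}-x_*\|\le Kr^k\max_{1-m\le j\le0}\|x^{(j)}-x_*\|\qquad(k\ge0) \tag{2.2}$$
for all starting vectors. It *converges locally with factor $r$* if (2.2) holds for all starting vectors sufficiently close to $x_*$.

**Lemma 2.1** (cf. [3]). *Let $f$ be analytic near $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ and real on the positive axis. For $0<t<1$,*
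$$f(1)-f(t)=\frac2\pi\int_0^\infty\operatorname{Im}f(\mathrm i\omega)\,k_t(\omega)\,d\omega,\qquad k_t(\omega)=\frac{\omega}{\omega^2+t^2}-\frac{\omega}{\omega^2+1}.$$
*Moreover, $0<k_t(\omega)<1/\omega$ and $\int_0^\infty k_t\,d\omega=\ln(1/t)$.*

*Proof.* Apply the residue theorem in the right half-plane to $f(s)\big(\frac{s}{s^2-t^2}-\frac{s}{s^2-1}\big)$. The properties of $k_t$ are immediate. ∎

**Lemma 2.2** (cf. [12]). *Let $\zeta\in\mathbb C\setminus\{0\}$. For $\omega>0$, the number $\ln\big|\frac{\omega+\zeta}{\omega-\zeta}\big|$ has the sign of $\operatorname{Re}\zeta$, and*
$$\int_0^\infty\bigg|\ln\Big|\frac{\omega+\zeta}{\omega-\zeta}\Big|\bigg|\,\frac{d\omega}{\omega}\le\frac{\pi^2}{2},$$
*with equality for real $\zeta$.*

*Proof.* The sign is clear. The integrand does not decrease when $\zeta$ is replaced by $|\zeta|$, and then the integral is $2\int_0^1\ln\frac{1+u}{1-u}\frac{du}{u}=\pi^2/2$. ∎

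For $0\le a<1$, define a measure on $(a,1)$ and its potential by
$$d\sigma_a(c)=\frac1\pi\sqrt{\frac{2}{1+a^2}}\sqrt{\frac{c^2-a^2}{1-c^2}}\,\frac{dc}{1+c^2},\qquad V_a(T)=\int\ln\Big|\frac{T+c}{T-c}\Big|\,d\sigma_a(c).$$

**Lemma 2.3.** *The function $V_a$ is continuous, and there is $h_a\ge0$ such that*
$$0\le V_a(T)\le\arctan T\le h_a+V_a(T)\qquad(0\le T\le1).$$
*The last inequality is an equality for $a\le T\le1$. The constants*
$$K_1(a)=1+\frac{2h_a}{\pi},\qquad K_2(a)=2\pi\int d\sigma_a$$
*satisfy $K_1(0)=1$ and $K_2(0)=\ln q$.*

*Proof.* The density of $\sigma_a$ belongs to $L^{3/2}$, so $V_a$ is continuous on $\mathbb C$. It is nonnegative on $[0,1]$ and vanishes at $0$. In the open first quadrant, $V_a=\operatorname{Re}f$ with $f'(T)=\int 2c\,(c^2-T^2)^{-1}d\sigma_a(c)$. Substitute $u=c^2$, expand in partial fractions, and use the standard integral
$$\frac1\pi\int_{a^2}^1\sqrt{\frac{u-a^2}{1-u}}\,\frac{du}{u-Z}=1-\sqrt{\frac{Z-a^2}{Z-1}}\qquad(Z\notin[a^2,1])$$
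at $Z=T^2$ and $Z=-1$. This gives
$$f'(T)=\frac1{1+T^2}\left(1-\sqrt{\frac2{1+a^2}}\sqrt{\frac{a^2-T^2}{1-T^2}}\right).$$
The boundary values of the last square root are positive on $(0,a)$ and purely imaginary on $(a,1)$. Hence $\arctan T-V_a(T)$ increases on $[0,a]$ from $0$ to a value $h_a$, and is constant on $[a,1]$. In particular $h_0=0$. Finally, the substitution $u=\sqrt{1-c^2}$ gives $K_2(0)=2\sqrt2\int_0^1(2-u^2)^{-1}du=\ln q$. ∎

For $p\ge1$ and $\omega>0$, let
$$\varphi_p(\omega)=\arg\frac{\mathrm i\omega+1}{\mathrm i\omega+p}=\arctan\omega-\arctan\frac\omega p=\arctan\frac{(p-1)\omega}{p+\omega^2}.$$
Then
$$0\le\varphi_p(\omega)\le(p-1)\min\{\omega,1/\omega\}. \tag{2.3}$$
The maximum of $\varphi_p$ is $\arctan\frac{p-1}{2\sqrt p}$, which equals $\pi/4$ exactly when $p=q$. For $\Gamma>1$, put
$$\vartheta_{p,\Gamma}(\omega)=\sum_{j\in\mathbb Z}\varphi_p(\Gamma^{-j}\omega).$$

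**Lemma 2.4.** *For each $\Gamma>1$ there is a unique $p=p(\Gamma)\in(1,\Gamma)$ with $\max\vartheta_{p,\Gamma}=\pi/4$. It depends continuously on $\Gamma$ and tends to $q$ as $\Gamma\to\infty$. For this $p$, the function $\vartheta_{p,\Gamma}$ is not constant, and*
$$\int_1^\Gamma\vartheta_{p,\Gamma}(\omega)\,\frac{d\omega}\omega=\frac\pi2\ln p. \tag{2.4}$$
*In particular, $p(\Gamma)<\sqrt\Gamma$.*

*Proof.* By (2.3), the series converges locally uniformly. Its sum is invariant under $\omega\mapsto\Gamma\omega$. Its maximum is therefore continuous in $(p,\Gamma)$ and strictly increasing in $p$. The maximum is $0$ at $p=1$, and it is $\pi/2$ at $p=\Gamma$ by telescoping. This proves existence, uniqueness and continuity.

For fixed $p$, (2.3) gives $\max\vartheta_{p,\Gamma}=\max\varphi_p+O(\Gamma^{-1/2})$, so $p(\Gamma)\to q$. Since $1<p<\Gamma$, the derivative of $\vartheta_{p,\Gamma}$ extends meromorphically to $\mathbb C\setminus\{0\}$ with a pole at $\mathrm i$. Thus $\vartheta_{p,\Gamma}$ is not constant. The left side of (2.4) is the Frullani integral $\int_0^\infty\varphi_p\,d\omega/\omega=\frac\pi2\ln p$, and it is less than $\frac\pi4\ln\Gamma$. ∎

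## 3 The optimal $m$-step GGS method for GAVEs

### 3.1 The lower bound

The following lemma limits the growth of a rational function that omits a sector.

**Lemma 3.1.** *Let $v$ be a real rational function of degree at most $m$, where $m\ge1$. Suppose that in $\operatorname{Re}s>0$ it has no zero or pole and satisfies $|\arg v|<3\pi/4$. Then, for $0<t<1$ and $0\le a<1$,*
$$\ln\frac{v(1)}{v(t)}\le K_1(a)\ln\frac1t+K_2(a)(m-1).$$
*In particular, $v(1)/v(t)\le q^{m-1}/t$.*

*Proof.* We may replace $v(s)$ by $v\big(\frac{s+\epsilon}{1+\epsilon s}\big)$ and let $\epsilon\downarrow0$ at the end. So assume that $\log v$ satisfies the hypotheses of Lemma 2.1. Then $\theta(\omega)=\arg v(\mathrm i\omega)$ is continuous, $|\theta|<3\pi/4$, and $\theta(0)=\theta(\infty)=0$. Let
$$E=\{\omega>0:\theta(\omega)>\pi/2\},\qquad T(\omega)=\tan\big(\theta(\omega)-\pi/2\big)\in(0,1)\quad(\omega\in E).$$
By Lemma 2.3, $\theta\le\pi/2+h_a+V_a(T)$ on $E$. Outside $E$ we have $\theta\le\pi/2+h_a$. Lemma 2.1 therefore gives
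$$\ln\frac{v(1)}{v(t)}\le K_1(a)\ln\frac1t+\frac2\pi\int_EV_a(T(\omega))\,\frac{d\omega}\omega. \tag{3.1}$$
If $E$ is empty, we are done.

Otherwise, write $v=v_1/v_2$ in lowest terms and
$$v_1(\mathrm i\omega)v_2(-\mathrm i\omega)=X(\omega)+\mathrm iY(\omega).$$
Here $X$ is an even and $Y$ an odd real polynomial, both of degree at most $2m$. We have $X(0)\neq0$, and $T=-X/Y$ on $E$. Fix $c\in(0,1)$, and let $\zeta_j$ be the zeros of $R=X+cY$. On $E$,
$$\Big|\frac{T+c}{T-c}\Big|=\Big|\frac{R(-\omega)}{R(\omega)}\Big|=\prod_j\Big|\frac{\omega+\zeta_j}{\omega-\zeta_j}\Big|. \tag{3.2}$$
The function $\theta$ starts at $0$, exceeds $\pi/2$ and returns to $0$. Hence $\cot\theta=c$ at two distinct positive points, and $R$ has two negative zeros. At most $2m-2$ zeros of $R$ can therefore have positive real part. By Lemma 2.2,
$$\int_E\ln\Big|\frac{T+c}{T-c}\Big|\,\frac{d\omega}\omega\le(m-1)\pi^2 .$$
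The integrand is nonnegative. Integrating with respect to $\sigma_a$ shows that the last term of (3.1) is at most $K_2(a)(m-1)$. ∎

**Theorem 3.1.** *Let $\mu,r\in(0,1)$, $m\ge1$ and $t=(1-r)/(1+r)$. Suppose that*
$$t>q^{m-1}/\kappa,$$
*or, more generally, that for some $a\in[0,1)$,*
$$\ln\kappa>K_1(a)\ln\frac1t+K_2(a)(m-1). \tag{3.3}$$
*Then $\mathcal S(\mu)$ contains a problem on which no choice of coefficients makes Algorithm 1 converge locally with factor $r$. The problem has $A=A^\top$, $B=B^\top$, $D_A=I$ and $D_B=0$. Its dimension depends on $\mu$, $m$ and $r$.*

*Proof.* Consider the lens
$$\Lambda=\{\lambda\in\mathbb C:|\lambda|^2+2\ell|\operatorname{Im}\lambda|\le\ell^2\}.$$
For $\lambda\in\Lambda$, write $\lambda=(\xi+\mathrm i\eta)^2$ with real $\xi,\eta$. Since $|\lambda|^2\le(\ell-|\operatorname{Im}\lambda|)^2$, we have
$$(|\xi|+|\eta|)^2=|\lambda|+|\operatorname{Im}\lambda|\le\mu^2 .$$
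Define
$$A_\lambda=\begin{pmatrix}1&0&-\xi&0\\0&1&0&-\xi\\-\xi&0&1&0\\0&-\xi&0&1\end{pmatrix},\qquad B_\lambda=\begin{pmatrix}0&0&0&\eta\\0&0&\eta&0\\0&\eta&0&0\\\eta&0&0&0\end{pmatrix},$$
and choose the right-hand side so that $x_*=(1,-1,1,-1)^\top$. Here $\rho(D^{-1}C)=|\xi|+|\eta|$, so the problem belongs to $\mathcal S(\mu)$.

Identify each of the pairs $(x_1,x_2)$ and $(x_3,x_4)$ with a complex number. In the orthant of $x_*$, the map $(x_3,x_4)\mapsto(|x_4|,|x_3|)$ is multiplication by $\mathrm i$, and likewise for the red pair. Near $x_*$, each half-sweep thus multiplies the error of the other colour by $\xi+\mathrm i\eta$. The black errors of Algorithm 1 satisfy
$$e_k=\sum_{j=1}^m(\alpha_j+\lambda\beta_j)e_{k-j}.$$
If (2.2) holds locally, sufficiently small initial errors stay in the region where this recurrence is valid. A zero $z_0$ of $P-\lambda Q$ gives the solutions $e_k=\epsilon z_0^{-k}$. Hence local convergence with factor $r$ implies
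$$P(z)-\lambda Q(z)\ne0\qquad(|z|<1/r). \tag{3.4}$$

Suppose that some coefficients satisfy (3.4) for all $\lambda\in\Lambda$. Regard
$$v=\frac{P-\ell Q}{P+\ell Q}$$
as a function of $s$ through (2.1). It has no zero or pole in $\operatorname{Re}s>0$, because $\pm\ell\in\Lambda$. The identity
$$\frac{\lambda-\ell}{\lambda+\ell}=\frac{|\lambda|^2-\ell^2+2\mathrm i\ell\operatorname{Im}\lambda}{|\lambda+\ell|^2}$$
shows that this Möbius map sends $\Lambda\setminus\{\pm\ell\}$ onto the sector $|\arg u|\ge3\pi/4$. So (3.4) gives $|\arg v|<3\pi/4$. Also $v(1)=1$, and $v(t)=1/\kappa$ since $P(1)=Q(1)\ne0$. Lemma 3.1 now contradicts (3.3).

Let $\mathcal K_\lambda$ be the set of coefficient vectors satisfying (3.4). Each $\mathcal K_\lambda$ is closed, and $\mathcal K_0\cap\mathcal K_\ell$ is bounded by Vieta's formulas. We have shown that $\bigcap_{\lambda\in\Lambda}\mathcal K_\lambda$ is empty. By compactness, a finite subfamily has empty intersection. The direct sum of the corresponding problems, with all red unknowns listed first, has the required properties. ∎

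**Remark 3.1.** One may instead extrapolate the red unknowns before they are used in the black half-sweep, as SOR does, with separate polynomials $(P_1,Q_1)$ and $(P_2,Q_2)$ for the two colours. Condition (3.4) is then necessary with $P=P_1P_2$ and $Q=Q_1Q_2/z$. Theorem 3.1 therefore covers these methods too, with $2m$ in place of $m$.

### 3.2 Globally convergent iterations

Fix a problem in $\mathcal S(\mu)$. Use the variable $y=D^{-1/2}\psi(x)$, which is a bi-Lipschitz function of $x$. The matrix $S=D^{-1/2}CD^{-1/2}$ is symmetric and nonnegative, with $\|S\|\le\mu$. Equation (1.1) becomes
$$y=J(y):=J^0(y)+D^{-1/2}b,\qquad J^0(y)_i=\sum_jS_{ij}\phi_{ij}(y_j).$$
Each $\phi_{ij}$ vanishes at $0$ and is linear on both half-lines. Its slopes lie in $[-1,1]$, because the $j$th coordinate of $\psi^{-1}$ has slopes at most $1/D_{jj}$. Hence $\phi_{ij}(\xi)$ is a convex combination of $\xi,-\xi,|\xi|$ and $-|\xi|$.

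In red and black blocks, $J(y)=(J_1(y_2),J_2(y_1))$, where $J_1$ and $J_2$ are $\mu$-Lipschitz. A sweep maps $y$ to $(J_1(y_2),G(y_2))$, with $G=J_2\circ J_1$. Thus GGS converges globally with factor $\ell$. The block with $\lambda=\ell$ in the proof of Theorem 3.1 shows that this factor is attained.

Let $y_*$ be the fixed point of $G$, and define
$$H(e)=\ell e-\big(G(y_*+e)-G(y_*)\big).$$
Then $\|H(e)\|\le2\|e\|$. The next lemma supplies the inequality needed for a global analysis, although $H$ need not be a gradient.

**Lemma 3.2.** *Let $W$ be a real square matrix with nonpositive off-diagonal entries and nonnegative row and column sums. Suppose that $|\operatorname{Im}(\zeta^*W\zeta)|\le\operatorname{Re}(\zeta^*W\zeta)$ for all complex vectors $\zeta$. Then, for all vectors $e_k$,*
$$\sum_{k,l}W_{kl}\,H(e_k)^\top e_l\ge0 .$$

*Proof.* Call a real function $\mathcal B(y,y')$ *dominated* if there is a map $\Phi$ into a finite-dimensional complex space such that
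$$\mathcal B(y,y')\le\operatorname{Re}\big[(1+\mathrm i)\,\Phi(y')^*\Phi(y)\big],\quad\text{with equality for }y=y'. \tag{3.5}$$
Nonnegative combinations of dominated functions are dominated, as one sees by scaling and stacking the maps $\Phi$. For scalar $\Phi=u+\mathrm iv$, the right side of (3.5) is
$$u(u'+v')+v(v'-u'). \tag{3.6}$$

We first show that $F(y)^\top y'$ is dominated, where $F(y)=\mu y-J^0(y)$. The Perron vectors of the irreducible blocks of $S$ give a vector $d>0$ with $Sd\le\mu d$. With $\xi_i=y_i/d_i$ and $\xi_i'=y_i'/d_i$,
$$F(y)^\top y'=\sum_i\Big(\mu-\frac{(Sd)_i}{d_i}\Big)y_iy_i'+\sum_{i<j}S_{ij}d_id_j\Big[(\xi_i-\phi_{ij}(\xi_j))\xi_i'+(\xi_j-\phi_{ji}(\xi_i))\xi_j'\Big].$$
The function $y_iy_i'$ is dominated, with $\Phi=y_i$. For a bracket, label the two indices $1,2$. It suffices to treat $\phi_{12}(\xi),\phi_{21}(\xi)\in\{\pm\xi,\pm|\xi|\}$. We may exchange the indices, and we may change the sign of $(\xi_1,\xi_1')$ or of $(\xi_2,\xi_2')$. This leaves four cases.

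| $\phi_{12}(\xi)$ | $\phi_{21}(\xi)$ | $u$ | $v$ |
|---|---|---|---|
| $\xi$ | $\xi$ | $\xi_1-\xi_2$ | $0$ |
| $\xi$ | $-\xi$ | $\xi_1$ | $\xi_2$ |
| $\lvert\xi\rvert$ | $\xi$ | $\xi_1-\xi_2^+$ | $\xi_2^-$ |
| $\lvert\xi\rvert$ | $\lvert\xi\rvert$ | $\lvert\xi_1^+-\xi_2^+\rvert$ | $\xi_1^-+\xi_2^-$ |

In the first two cases the bracket equals (3.6). In the third it equals (3.6) minus $2\xi_2^-(\xi_2')^+$, a nonnegative term that vanishes for $\xi=\xi'$. In the fourth it equals
$$(\xi_1^+-\xi_2^+)(\xi_1'-\xi_2')-v(\xi_1'+\xi_2').$$
This is at most (3.6), since $|\xi_1'-\xi_2'|\le u'+v'$ and $-(\xi_1'+\xi_2')\le v'-u'$. For $\xi=\xi'$, both expressions equal $u^2+v^2$ in each quadrant. Hence $F(y)^\top y'$ is dominated.

Now put $Y(e)=\big(J_1(y_*+e)/\mu,\;y_*+e\big)$. Positive homogeneity of $J^0$ gives
$$F(Y(e))-F(Y(0))=\big(0,\;H(e)/\mu\big).$$
Border $W$ by one row and one column so that all row and column sums vanish, and attach the vector $e=0$ to the new index. The bordered matrix $\widehat W$ still has nonpositive off-diagonal entries. With $\delta_k=\Phi(Y(e_k))-\Phi(Y(0))$, (3.5) yields
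$$\frac1\mu\sum_{k,l}W_{kl}H(e_k)^\top e_l=\sum_{k,l}\widehat W_{kl}F(Y(e_k))^\top Y(e_l)\ge\operatorname{Re}\Big[(1+\mathrm i)\sum_{k,l}W_{kl}\,\delta_l^*\delta_k\Big].$$
The last sum is a sum of values $\zeta^*W\zeta$, one for each coordinate of $\Phi$. The right side is therefore nonnegative. ∎

**Theorem 3.2.** *Let $\Gamma>1$, $1<p<p(\Gamma)$ and $0<\epsilon\le1/10$. There is a constant $K_0=K_0(\Gamma,p,\epsilon)$ with the following property. If $m\ge1$ and $\kappa\ge K_0(p\Gamma)^{m-1}$, then one choice of coefficients makes Algorithm 1 converge globally on every problem in $\mathcal S(\mu)$, with a factor $r$ satisfying*
$$\frac{1-r}{1+r}\ge(1-3\epsilon)\,\frac{p^{m-1}}{\kappa}.$$

*Proof.* **Step 1: the filters.** For a small $\eta\in(0,\epsilon/40]$, let $a_j=\eta\Gamma^{-j}$ and
$$M(s)=\prod_{j=1}^{m-1}\frac{s+a_j}{s+pa_j},\qquad N(s)=\frac{1+4s}{1+s}\,M(s).$$
Since $p<\Gamma$, we have $\sum_j(p-1)a_j\le\eta$. For $\omega>0$, it follows that
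$$0\le\arg M(\mathrm i\omega)\le\min\{\max\vartheta_{p,\Gamma},\ \eta/\omega\},\qquad 0\le\arg\frac{1+4\mathrm i\omega}{1+\mathrm i\omega}\le\min\{\arctan\tfrac34,\ 3\omega\}.$$
Both $\max\vartheta_{p,\Gamma}$ and $\arctan\frac34$ are less than $\pi/4$. Considering $\omega\le\sqrt\eta$ and $\omega\ge\sqrt\eta$ separately, we can fix $\eta$, independently of $m$, so that
$$|\arg N(\mathrm i\omega)|\le\pi/4\qquad(\omega\in\mathbb R). \tag{3.7}$$
The intervals $[a_j,pa_j]$ and $[1/4,1]$ are disjoint. Hence all residues of $N$ are negative, and
$$\frac1{M(s)}=1+\sum_j\frac{\nu_j}{s+a_j},\qquad \nu_j>0,\qquad\sum_j\nu_j=\sum_j(p-1)a_j\le\eta. \tag{3.8}$$

**Step 2: the coefficients.** Let $t_1=\eta^2(1-\Gamma^{-1})\Gamma^{1-m}$, so that $t_1\sum_j a_j^{-1}\le\eta$. For $0<t\le t_1$, define
$$w(s)=\epsilon+\frac{\gamma}{(s+\epsilon t)M(s)},\qquad\gamma=(1-\epsilon)(1+\epsilon t)M(1).$$
Then $w(1)=1$ and
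$$\frac23\le(1-\epsilon)e^{-\eta}\le\gamma\le1,\qquad p^{1-m}\le M(t)\le e^\eta p^{1-m}.$$
The value $w(t)$ tends to infinity as $t\downarrow0$. At $t=t_1$ it is at most $1+p^{m-1}/t_1$, which is at most $K_0(p\Gamma)^{m-1}$ for $K_0=2\eta^{-2}(1-\Gamma^{-1})^{-1}$. We may therefore fix $t\in(0,t_1]$ with $w(t)=\kappa$. This $t$ satisfies
$$t\kappa\ge\frac{\gamma}{(1+\epsilon)M(t)}\ge\frac{1-\epsilon}{1+\epsilon}\,e^{-2\eta}p^{m-1}\ge(1-3\epsilon)p^{m-1}.$$

Set $r=(1-t)/(1+t)$, and regard $w$ and $N$ as functions of $z$ through (2.1). Write $w=w_1(z)/w_2(z)$ in lowest terms, with $w_1(0)=w_2(0)=1$. Both polynomials have degree at most $m$, and $w_2$ has no zero in $|z|\le1/r$. Choose
$$P=\frac{w_1+w_2}2,\qquad Q=\frac{w_1-w_2}{2\ell}.$$
Then $P(0)=1$ and $Q(0)=0$. The relation $w_1(1)=\kappa w_2(1)$ gives $P(1)=Q(1)$.

**Step 3: an estimate on the circle $|z|=1/r$.** Let $s=\mathrm i\omega$ and $\chi=(t^2+\omega^2)/(1+\omega^2)$. We claim that
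$$\operatorname{Re}[N(w-1)]+\frac{10}\epsilon\,\chi\operatorname{Re}w\ge\frac12. \tag{3.9}$$
Indeed,
$$N(w-1)=\frac{\gamma}{1-\epsilon t}\Big(\frac{1-4\epsilon t}{s+\epsilon t}+\frac3{s+1}\Big)-(1-\epsilon)N,\qquad |N|\le\Big|\frac{1+4s}{1+s}\Big|\le\frac{1+9\omega^2}{1+\omega^2}.$$
Since $\gamma\ge2/3$, this gives $\operatorname{Re}[N(w-1)]\ge(1-9\omega^2)/(1+\omega^2)$. Next, expand $w$ in partial fractions using (3.8). Since $t\le a_j/2$,
$$\operatorname{Re}w\ge\epsilon-\sum_j\frac{\nu_ja_j}{(a_j-\epsilon t)(a_j^2+\omega^2)}\ge\epsilon-\frac{\epsilon}{20(t^2+\omega^2)} .$$
The left side of (3.9) is thus at least $(\frac12+\omega^2)/(1+\omega^2)$, which proves the claim.

**Step 4: two inequalities for the sweep.** Let $\mathcal H$ be the space of vector sequences $(e_k)_{k\ge0}$ with $\|e\|_{\mathcal H}^2=\sum r^{-2k}\|e_k\|^2<\infty$. Identify a sequence with its generating function. By Parseval's identity, the inner product is a mean over $|z|=1/r$, which we denote by $\oint$.

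Let $e\in\mathcal H$, $0\le\tau\le1$ and $g_k=\tau H(e_k)$. We claim that
$$\operatorname{Re}\oint g^*Ne\ge0,\qquad\operatorname{Re}\oint\chi\,g^*(2\ell e-g)\ge0. \tag{3.10}$$

For the first inequality, write $N=\sum_{j\ge0} n_jz^j$. Every pole $s=-c$ of $N$ has $t<c\le1$. The function
$$\frac1{s+c}=\frac{1+rz}{(1+c)-(1-c)rz}$$
then has nonnegative Taylor coefficients and radius of convergence greater than $r^{-2}$. As the residues of $N$ are negative, $n_j\le0$ for $j\ge1$. Furthermore,
$$\sum_j n_j=N|_{s=t}>0,\qquad\sum_j n_jr^{-2j}=N|_{s=-t}>0 .$$
Consider a finite leading section of the lower triangular matrix $W_{kl}=r^{-2k}n_{k-l}$. It has nonpositive off-diagonal entries and nonnegative row and column sums. Its quadratic form is $\oint N|\zeta(z)|^2$, which lies in the required sector by (3.7). Lemma 3.2 and a passage to the limit give the first inequality.

For the second, let $\Delta e=e_k-e_{k-1}$ and $\Delta g=g_k-g_{k-1}$, with $e_{-1}=g_{-1}=0$. The map $e\mapsto\ell e-\tau H(e)$ is $\ell$-Lipschitz, so $\Delta g^\top(2\ell\Delta e-\Delta g)\ge0$. Sum with weights $r^{-2k}$, and use $|1-z|^2=4\chi/(1-t)^2$ on the circle.

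**Step 5: convergence.** Let $\mathcal L$ be multiplication by $Q/w_2=(w-1)/(2\ell)$. It is bounded on $\mathcal H$. Since $Q(0)=0$, the equation
$$e=u-\mathcal Lg,\qquad g_k=\tau H(e_k) \tag{3.11}$$
determines $e$ recursively from any sequence $u$.

Suppose first that $u,e\in\mathcal H$. Multiply the inequalities (3.10) by $2\ell$ and $10/\epsilon$, respectively, and add them. Substituting (3.11) and using (3.9), we get
$$\tfrac12\|g\|_{\mathcal H}^2\le2(4+10/\epsilon)\,\|g\|_{\mathcal H}\|u\|_{\mathcal H}.$$
Hence $\|e\|_{\mathcal H}\le K\|u\|_{\mathcal H}$, with $K$ independent of $\tau$ and of the problem.

We remove the assumption $e\in\mathcal H$ by the continuation argument of [11]. Call $\tau$ *good* if $u\in\mathcal H$ always implies $e\in\mathcal H$. Clearly $0$ is good. Let $\Pi$ be truncation to an initial segment. If $\tau$ is good, then $\|\Pi e\|_{\mathcal H}\le K\|\Pi u\|_{\mathcal H}$ for every sequence $u$, because $\Pi e$ depends only on $\Pi u$. Equation (3.11) for another value $\tau'\in[0,1]$ is the equation for $\tau$ with input $u-(\tau'-\tau)\mathcal LH(e)$. Its solution therefore satisfies
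$$\|\Pi e\|_{\mathcal H}\le K\|u\|_{\mathcal H}+2K\|\mathcal L\|\,|\tau'-\tau|\,\|\Pi e\|_{\mathcal H}.$$
So $\tau'$ is good whenever $4K\|\mathcal L\||\tau'-\tau|\le1$. After finitely many such steps, $\tau=1$ is good.

Now let $e_k$ be the black errors of Algorithm 1 in the variable $y$, and put $g_k=H(e_k)$. By (1.3),
$$(P-\ell Q)e=f-Qg,$$
where $f$ is a polynomial whose coefficients are bounded by a constant times the initial errors. This is (3.11) with $\tau=1$ and $u=f/w_2$. Since $\|e_k\|\le r^k\|e\|_{\mathcal H}$, the black errors satisfy (2.2).

Apply this conclusion to $A=I$, $B=0$. It shows that every solution of $e_k=\sum_j\alpha_je_{k-j}$ lies in $\mathcal H$, so $P$ has no zero in $|z|\le1/r$. For a general problem, the red errors equal $(f_1+Q\tilde e)/P$. Here $f_1$ is again a polynomial bounded by the initial errors, and $\tilde e_k=J_1(y_*+e_k)-J_1(y_*)$ has norm at most $\|e_k\|$. The red errors therefore satisfy (2.2) as well. Returning to the variable $x$ completes the proof. ∎

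**Remark 3.2.** Suppose that $C$ is symmetric with $\rho(D^{-1}C)\le\mu$, but has no red-black form. Then the doubled system $y'=J(y'')$, $y''=J(y')$ belongs to $\mathcal S(\mu)$, and both halves of its solution solve $y=J(y)$. Theorem 3.2 applies to this system, with one sweep costing two Jacobi steps.

### 3.3 The exact gain

**Theorem 3.3.**

*(i) For each fixed $m\ge1$,*
$$\lim_{\mu\to1}\frac{1-r_m(\mu)}{1-\mu^2}=(3+2\sqrt2)^{m-1}.$$

*(ii) Let $\Gamma>1$ and $p=p(\Gamma)$. If $\mu\to1$ and $m/\ln\kappa\to1/\ln(p\Gamma)$, then*
$$\frac1{1-r_m(\mu)}=\kappa^{\,\ln\Gamma/\ln(p\Gamma)+o(1)}.$$

*Proof.* Put $t_*=(1-r_m(\mu))/(1+r_m(\mu))$. By Theorem 3.1, for every $a\in[0,1)$,
$$\ln\kappa\le K_1(a)\ln\frac1{t_*}+K_2(a)(m-1). \tag{3.12}$$

(i) Taking $a=0$ gives $\kappa t_*\le q^{m-1}$. By Lemma 2.4, every $p\in(1,q)$ is allowed in Theorem 3.2 when $\Gamma$ is large. Hence $\kappa t_*\to q^{m-1}$. The claim follows from $1-r_m=2t_*/(1+t_*)$ and $1-\mu^2=2/(\kappa+1)$.

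(ii) For any $p'\in(1,p)$, the hypothesis $\kappa\ge K_0(p'\Gamma)^{m-1}$ of Theorem 3.2 eventually holds. Thus $\ln(1/t_*)\le\ln\kappa-m\ln p'+O(1)$. Letting $p'\uparrow p$ gives the required upper estimate.

For the lower estimate, let $\vartheta=\vartheta_{p,\Gamma}$ and choose $a=\tan(\min\vartheta)$. By Lemma 2.4, $a<1$. We claim that
$$K_1(a)\ln\Gamma+K_2(a)\le\ln(p\Gamma). \tag{3.13}$$

Consider the partial sums $\vartheta_d(\omega)=\sum_{j=1}^d\varphi_p(\Gamma^{-j}\omega)$, and put $T_d=\tan\vartheta_d$. By (2.3), uniformly in $d$,
$$0\le\vartheta-\vartheta_d=O(\omega^{-1}+\omega\Gamma^{-d})\quad\text{on }[1,\Gamma^d]. \tag{3.14}$$
Also by (2.3), the integral of $\vartheta_d\,d\omega/\omega$ outside this interval is $O(1)$. Lemma 2.3 and (2.4) now give
$$\lim_{d\to\infty}\frac1d\int_0^\infty V_a(T_d)\frac{d\omega}\omega=\int_1^\Gamma(\vartheta-h_a)\frac{d\omega}\omega=\frac\pi2\ln p-h_a\ln\Gamma. \tag{3.15}$$

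On the other hand, $T_d=Y/X$, where $X+\mathrm iY=\prod_{j=1}^d(\Gamma^j+\mathrm i\omega)(p\Gamma^j-\mathrm i\omega)$. Fix $c\in(a,1)$. By (3.14), $T_d$ takes values above and below $c$ in all but $O(1)$ of the $d$ periods contained in $[1,\Gamma^d]$. So the polynomial $Y-cX$, of degree $2d$, has $2d-O(1)$ positive zeros. Factoring as in (3.2) and using Lemma 2.2, we obtain
$$\int_0^\infty\ln\Big|\frac{T_d+c}{T_d-c}\Big|\frac{d\omega}\omega\ge\pi^2d-O(1),$$
where the constant may depend on $c$. By Fatou's lemma, the limit in (3.15) is at least $\pi^2\int d\sigma_a=\frac\pi2K_2(a)$. This proves (3.13).

Combining (3.12) and (3.13) gives
$$\ln\frac1{t_*}\ge(m-1)\ln\Gamma+\frac{\ln\kappa-(m-1)\ln(p\Gamma)}{K_1(a)}=m\ln\Gamma+o(\ln\kappa),$$
which is the required lower estimate. ∎

**Remark 3.3.** By Lemma 2.4, $1/\ln(p(\Gamma)\Gamma)$ takes every positive value. Part (ii) therefore covers every positive limit of $m/\ln\kappa$. Since $1<p(\Gamma)<\sqrt\Gamma$, the exponent lies strictly between $2/3$ and $1$.

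**Remark 3.4.** By Theorem 3.1, both parts remain true if the class is restricted to symmetric $A$ and $B$, the coefficients may depend on $(A,B,b)$, and only local convergence is required.

## 4 Examples

### 4.1 Relaxation inside the sweep

For symmetric red-black linear systems, a tuned SOR parameter gains a factor of order $\sqrt\kappa$ [20]. The following symmetric GAVEs allow no gain, even with a separate parameter for each unknown, if the parameters must serve all right-hand sides.

**Example 4.1.** Consider
$$x_1-\mu|x_2|=b_1,\qquad x_2-\mu|x_1|=b_2,$$
and relax the two updates with parameters $\omega_1,\omega_2$. Put $c_i=1-\omega_i$. Near the solutions $(1,1)^\top$ and $(1,-1)^\top$, the characteristic polynomials are
$$(\zeta-c_1)(\zeta-c_2)\mp\omega_1\omega_2\ell\,\zeta .$$
Suppose that all their roots have modulus at most $r\in(0,1)$. Then $\omega_1\omega_2\ne0$ and $|c_1c_2|\le r^2$. Evaluating at $\zeta=\pm r$ gives
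$$(r-c_1)(r-c_2)\ge|\omega_1\omega_2|\ell r,\qquad(r+c_1)(r+c_2)\ge|\omega_1\omega_2|\ell r .$$
Together with $|c_1c_2|\le r^2$, these force $|c_i|<r$. The positive numbers $u_i=(r-c_i)/\omega_i$ and $v_i=(r+c_i)/\omega_i$ satisfy $\frac{1+r}2u_i+\frac{1-r}2v_i=r$. The weighted arithmetic-geometric mean inequality yields
$$\ell r\le(u_1u_2)^{(1+r)/2}(v_1v_2)^{(1-r)/2}\le r^2 .$$
Hence $r\ge\ell$, and the GGS choice $\omega_1=\omega_2=1$ is optimal.

### 4.2 GAVEs with a nonsymmetric comparison matrix

The symmetry of $C$ cannot be dropped from Theorem 3.2. This follows from the classical obstruction for spectra that fill a disc [5].

**Example 4.2.** Let $Z$ be a cyclic permutation matrix and $0\le\eta\le\mu$. Take
$$A=I,\qquad B=\eta\begin{pmatrix}0&I\\Z&0\end{pmatrix},$$
with a positive solution. These problems satisfy every requirement of $\mathcal S(\mu)$ except symmetry. Locally, a sweep multiplies the black error by $\eta^2Z$. As $\eta$ and the order of $Z$ vary, the eigenvalues are dense in the disc $|\lambda|\le\ell$.

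If fixed coefficients give local convergence with factor $r$ on all these problems, then (3.4) holds on the whole disc by continuity of the roots. Thus $\ell Q/P$ is bounded by $1$ in $|z|<1/r$ and vanishes at $0$. The Schwarz lemma at $z=1$ gives $r\ge\ell$, whatever the value of $m$.

## 5 Conclusion

We have measured the cost of keeping the GGS method free of parameters. When the comparison $M$-matrix is symmetric and red-black ordered, the best stationary $m$-step extrapolation improves the worst-case rate by a factor that tends to $(3+2\sqrt2)^{m-1}$ as $\kappa\to\infty$. Changing the exponent of $\kappa$ requires logarithmic memory, and Theorem 3.3 gives the exact trade-off.

The lower bounds concern fixed scalar coefficients and one sweep per step. They do not cover adaptive or time-varying coefficients, general parameter matrices, or Newton-type methods. The matching iterations require the bound $\mu$ and a large $\kappa$, and we have not tested them numerically.
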